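# The Sample Complexity of Differentially Private Sparse Linear Regression with Heavy-tailed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Private sparse linear regression is well understood when the covariates are light-tailed in every direction. When only the coordinate-wise fourth moments are bounded, Hu, Ni, Xiao and Wang stated an excess risk of $\tilde O(\frac{s^2}{n\epsilon})$, where $s$ is the sparsity. They conjectured that the factor $\sqrt s$ separating this from their bound for general sparse learning is necessary. In this paper we determine the minimax rate and show that it depends on how the noise is centered.

In the first part the noise is only uncorrelated with the covariates. The optimal rate is then $\Theta(\frac{s^3\log d}{n\epsilon})$ in the $\epsilon$-DP model and $\tilde\Theta(\frac{s^{5/2}}{n\epsilon})$ in the $(\epsilon,\delta)$-DP model, so the stated bound cannot hold in this generality. In the second part the noise has conditional mean zero, and we find an all-or-nothing transition. The risk is $\Omega(1)$ until $n\epsilon$ reaches about $s^2\log d$, even without noise. It then falls to $\frac{s\log d}{n}+s^2(\frac{\log d}{n\epsilon})^{3/2}$. This characterization holds for $\epsilon$-DP up to a factor $s^{o(1)}$, and allowing $\delta>0$ saves at most further logarithmic factors.

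## 1 Introduction

Sensitive data are often both high dimensional and heavy-tailed. A natural assumption for such data is that each feature has a few bounded moments. This is much weaker than a moment bound on every linear combination of features, which is the usual assumption in work on regression under Differential Privacy (DP).

Hu, Ni, Xiao and Wang [1] studied the $s$-sparse linear model $y=\langle w^*,x\rangle+\iota$ assuming bounded fourth moments for $y$ and for each $x_j$. Their Theorem 7 states an excess risk of $\tilde O(\frac{s^2}{n\epsilon})$. Their Theorem 8 gives $\tilde O(\frac{s^{3/2}}{n\epsilon})$ for losses whose gradients have bounded coordinate-wise second moments, and their Remark 4 conjectures that this gap is necessary. They give no lower bound for the linear model. We ask how far their bound can be improved. Our contributions are as follows.

1. We first assume only that $\mathbb E[x\iota]=0$, which is all that the analysis in [1] uses. Excess risk $\alpha$ then requires $\Omega(\frac{s^3\log d}{\alpha\epsilon})$ samples for $\epsilon$-DP and $\Omega(\frac{s^{5/2}}{\alpha\epsilon})$ samples for $(\epsilon,\delta)$-DP. A polynomial-time algorithm matches the first bound up to a constant and the second up to logarithms. The gap is therefore a factor $s$, larger than conjectured.

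2. We then assume $\mathbb E[\iota\mid x]=0$. Our main result is that the $\epsilon$-DP sample complexity is
$$\Big(\frac s\alpha+\frac{s^2}{\epsilon}+\frac{s^{4/3}}{\alpha^{2/3}\epsilon}\Big)\log d\tag{1}$$
up to a factor $\exp(O((\log\log s)^2))$. The conjectured factor $\sqrt s$ is thus necessary at constant accuracy and disappears for $\alpha\le s^{-1/2}$. The algorithm must learn a vector with $s\log d$ bits of entropy although only about $(\log d)/\epsilon$ records may distinguish it from a distant alternative.

All proofs are given in the Appendix.

## 2 Related Work

For light-tailed data, private sparse regression is studied in [2] under $(\epsilon,\delta)$-DP and in [3] under $\epsilon$-DP. After [1], private Huber-type methods for sparse models were given in [4, 5]. These address heavy-tailed noise, whereas the difficulty here comes from the covariates.

In low dimensions, [6] treats independent and dependent noise under hypercontractivity, that is, a moment bound in every direction. Dependence between noise and covariates is known to change the rates of outlier-robust regression [7], and [8] shows that the covariance alone does not govern the cost of private regression. Without privacy, entrywise truncation is analyzed in [9, 10, 11], and sample sizes growing with $s^2$ or $\|w^*\|_1$ appear in this literature. To our knowledge, none of these works determines the private rate under the assumption of [1].

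Our lower bounds apply the mixture packing argument of [13] and the fingerprinting method [14, 15] to new instances. Placing a fingerprinting instance on a rare event follows [16]. Our first algorithm restarts the truncated Frank–Wolfe method of [1], which builds on [12], and boosts its confidence as in [18].

Our second algorithm uses truncated pairwise comparisons in the spirit of [19], together with Maurey's empirical method (see [20]). The normalizing constant of its flattening step is the order-zero diversity of Leinster and Cobbold [21]. The analysis of that step borrows the maximization in Ekeland's variational principle [22].

## 3 Preliminaries

**Notations.** Let $\psi_a(t)=\max\{-a,\min\{a,t\}\}$, applied entrywise to vectors. We write $\|\cdot\|_{L^q}$ for the norm of a random variable, and $P$ and $P_n$ for population and sample averages. We fix constants $M\ge4$, $0<\mu\le\frac14$ and $\gamma\ge4$. The positive constants $c,C,C_0,C_1,C_2$ depend only on these. Throughout, $s\ge16$, $d\ge s^2$, $0<\epsilon\le1$, $0\le\delta<1$ and $0<\alpha\le\frac12$.

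**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ differing in one record. It is $\epsilon$-DP if $\delta=0$.

**Lemma 1 ([17]).** Given $N$ scores of sensitivity $\Delta$, the $\epsilon_0$-DP exponential mechanism returns one within $\frac{2\Delta}{\epsilon_0}\log\frac N\zeta$ of the best, with probability at least $1-\zeta$. An adaptive composition of $T$ mechanisms that are $\epsilon_0$-DP is $(\epsilon,\delta)$-DP if $\epsilon_0\le\epsilon/T$ or $\epsilon_0\le\epsilon/\sqrt{8T\log(2/\delta)}$.

**Assumption 1.** We have $\mathbb Ex_j^4\le M$ for all $j$, $\mathbb Ey^4\le M$, and $\mu I\preceq\Sigma:=\mathbb Exx^T\preceq\gamma I$. Moreover $y=\langle w^*,x\rangle+\iota$ with $\|w^*\|_0\le s$ and $\|w^*\|_2\le\frac12$.

By Cauchy–Schwarz, the moment condition is equivalent to Assumption 3 of [1]. We call the noise *uncorrelated* if $\mathbb E\iota=0$ and $\mathbb E[x\iota]=0$, and *centered* if $\mathbb E[\iota\mid x]=0$. In both cases the excess squared-loss risk of $w$ is $(w-w^*)^T\Sigma(w-w^*)$.

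**Definition 2 (Sample Complexity).** Let $n_{\rm unc}(\alpha,\epsilon,\delta)$ be the least $n$ for which some $(\epsilon,\delta)$-DP algorithm has excess risk at most $\alpha$ with probability $0.99$, under every distribution satisfying Assumption 1 with uncorrelated noise. The output may be any vector in $\mathbb R^d$. Define $n_{\rm cen}$ in the same way for centered noise.

Both upper bounds repeatedly halve the distance to $w^*$. Let $U=\{u:\|u\|_0\le2s,\ \|u\|_2\le1\}$.

**Definition 3 (Local Problem).** We are given $\sigma\ge1$ and i.i.d. copies of $(x,z)$, where $x$ is as in Assumption 1 and
$$z=\langle x,u^*\rangle+\xi,\qquad u^*\in U,\qquad\|\xi\|_{L^4}\le\sigma.$$
The noise $\xi$ is uncorrelated or centered. A solver must output $\hat u$ with $\|\hat u-u^*\|_2\le\frac1{12}$ with probability at least $\frac34$.

**Lemma 2.** Suppose that an $(\epsilon,\delta)$-DP solver uses $n_0(\sigma)$ samples. Let $T=\lceil\log_4(\gamma/\alpha)\rceil$. Let $\nu=2M^{1/4}\sqrt s$ for uncorrelated noise and $\nu=2M^{1/4}$ for centered noise. Then an $(\epsilon,\delta)$-DP algorithm achieves excess risk $\alpha$ with probability $1-\zeta$ using at most
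$$C\sum_{t=0}^{T-1}n_0(2^t\nu)\Big(T-t+\log\frac1\zeta\Big)$$
samples.

In particular, all our upper bounds extend to failure probability $\zeta$ at the cost of a factor $O(\log\frac2\zeta)$.

## 4 Sparse Linear Regression with Uncorrelated Noise

We solve the local problem by running private Frank–Wolfe on the $\ell_1$-ball of radius $\sqrt{2s}$, which contains $U$. Let $\Gamma=\min\{s,\sqrt{s\log(2/\delta)}\}$, with $\Gamma=s$ when $\delta=0$.

> **Algorithm 1: Local Frank–Wolfe**
>
> **Input:** $\{(x_i,z_i)\}_{i=1}^n$, $\sigma$, and parameters $T_0,\eta,\epsilon_0$.
> 1. Set $b=\sigma+\sqrt{2s}$, $K=(n\epsilon_0/\log d)^{1/4}$, $\tilde x_i=\psi_K(x_i)$ and $u=0$.
> 2. Compute $\hat\Sigma=\frac1n\sum_i\tilde x_i\tilde x_i^T$ and $\hat h=\frac bn\sum_i\tilde x_i\psi_K(z_i/b)$.
> 3. Repeat $T_0$ times: select $v\in\{\pm\sqrt{2s}\,e_j\}_{j\le d}$ by the $\epsilon_0$-DP exponential mechanism with score $-\langle v,\hat\Sigma u-\hat h\rangle$ and sensitivity $4\sqrt{2s}\,bK^2/n$, then set $u\leftarrow(1-\eta)u+\eta v$.
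> 4. Return $u$.

**Theorem 1.** For suitable $T_0=\Theta(s)$, $\eta=\Theta(1/s)$ and $\epsilon_0=\Theta(\epsilon/\Gamma)$, Algorithm 1 is $(\epsilon,\delta)$-DP and solves the local problem with $Cs(s+\sigma^2)\Gamma\log d/\epsilon$ samples. Consequently, the following bounds are achieved in polynomial time:
$$n_{\rm unc}\le\frac{Cs^2\,\Gamma\log d}{\alpha\epsilon},\qquad n_{\rm cen}\le C\Big(s^2\log^2s+\frac s\alpha\Big)\frac{\Gamma\log d}{\epsilon}.$$

We next show that the first bound is optimal. An event of probability $p$ can move every entry of an $s\times s$ block of $\Sigma$ by $\sqrt p$. It can therefore move $w^*$ by about $s\sqrt p$, in a direction that is visible only in the $np$ rare records.

**Theorem 2.** For $\alpha\le c$,
$$n_{\rm unc}(\alpha,\epsilon,0)\ge\frac{cs^3\log d}{\alpha\epsilon},\qquad n_{\rm unc}(\alpha,\epsilon,\delta)\ge\frac{cs^{5/2}}{\alpha\epsilon}\quad\text{for }\delta\le\frac{\epsilon}{\sqrt s}.$$
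Both bounds hold even if the algorithm is given an $s$-sparse vector within $O(\sqrt\alpha)$ of $w^*$.

**Remark 1.** The paper [1] does not specify how $\iota$ depends on $x$. Theorem 2 shows that its Theorem 7 fails for uncorrelated noise, even with the warm start assumed there. For example, take $d=s^2$, $\epsilon=\frac12$, $\delta=s^{-10}$ and $\alpha=1/s$. That theorem would give $\tilde O(s^3)$ samples, while $\Omega(s^{7/2})$ are needed. Its proof reuses the gradient estimate from the LASSO analysis. That estimate carries a factor $\|w\|_1$, which is at most one for LASSO but can be $\sqrt s$ for a sparse unit vector.

## 5 Sparse Linear Regression with Centered Noise

### 5.1 A Multi-level Exponential Mechanism

For a sparse unit vector $u$, all the variance of $\langle x,u\rangle$ may come from a $1/s^2$ fraction of the records. The standard analysis of the exponential mechanism on a net of $U$ needs $s\log d/\epsilon$ informative records, which suggests $n\approx s^3\log d/\epsilon$.

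However, few directions can be this well hidden. Those that are nearly invisible after truncating $\langle x,u\rangle$ at level $\lambda$ have metric entropy only about $(s/\lambda)\log d$. We therefore apply tests in increasing order of $\lambda$, so that the more sensitive tests face fewer surviving alternatives. The surviving set depends on the data, so we never release it. Instead we maintain a distribution on the net, spread its mass over the survivors between tests, and draw a single sample at the end.

**Scores.** Let $\rho_0=\exp(-C_0(\log\log s)^2)$ for a large constant $C_0$. Fix a Euclidean $\rho_0$-net $V\subset U$ with $\log|V|\le2s\log(3d/\rho_0)$. Set
$$K=4\sqrt{Ms}/\rho_0,\qquad\tilde x=\psi_K(x),\qquad\tilde f_u=\langle\tilde x,u\rangle.$$
For an integer $m\ge1$, let $\lambda=s/(m\rho_0)$ and $\tau=2\max\{\lambda,(\lambda\sigma^4/\rho_0^2)^{1/3}\}$. For $v,v'\in V$ and $\rho\ge\rho_0$, define
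$$F_{v,v'}=\psi_\lambda(\tilde f_{v'-v})\,\psi_\tau(z-\tilde f_v)-\tfrac14\psi_\lambda(\tilde f_{v'-v})^2,$$
$$S_{m,\rho}(v)=\Big(\rho^{-2}\max_{v'\in V}P_nF_{v,v'}-C_1\Big)_+,\qquad C_1=(1+\sqrt\gamma)^2+2.$$
Let $\mathcal E_m$ be the event that $\max_{v,v'}|(P_n-P)F_{v,v'}|\le\rho_0^2$.

**Lemma 3.** The sensitivity of $S_{m,\rho}(v)$ is at most $C\rho_0^{-4}m^{-4/3}(s^2+(s\sigma)^{4/3})/n$. For centered noise, the following hold on $\mathcal E_m$.

- (a) $S_{m,\rho}(v)=0$ whenever $\|v-u^*\|_2\le\rho$.
- (b) The set $\{v:S_{m,\rho}(v)\le1\}$ can be partitioned into at most $(2d+1)^{m-1}$ cells of diameter at most $C_2\rho$.

**Flattening.** Let $\pi$ be a distribution with full support on $V$, and let $\kappa\ge384$ and $\Delta>0$. Define
$$\operatorname{dist}(v,v')=\min\Big\{2\kappa,\frac{\kappa\|v-v'\|_2}{384\Delta}\Big\},\qquad\Phi(v)=\sum_{v'\in V}\pi(v')e^{-\operatorname{dist}(v,v')}.$$
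Let $\mathrm{Flat}_{\kappa,\Delta}(\pi)$ be the distribution proportional to $\pi/\Phi$. We say that $\pi$ is $(\kappa,r)$-*good for* $A\subseteq V$ if
$$\pi(V\setminus A)\le e^{-3\kappa}\qquad\text{and}\qquad\pi\{v:\|v-u^*\|_2\le r\}\ge e^{-\kappa}.$$

**Lemma 4.** Suppose that $A$ can be partitioned into at most $e^{\kappa/384}$ cells of diameter at most $\Delta$. If $\pi$ is $(\kappa,r)$-good for $A$, then $\mathrm{Flat}_{\kappa,\Delta}(\pi)$ is $(\kappa/64,\,r+769\Delta)$-good for $A$.

Flattening does not need to know $A$. It at most doubles the privacy loss accumulated so far, but it divides by $64$ the entropy that the next test must overcome.

Let $\kappa_i=6\cdot64^i\log(2d+1)$, and let $i_0$ be the least $i\ge1$ with $\kappa_i\ge\log|V|$. Define
$$i_{j+1}=\lfloor7i_j/8\rfloor,\qquad m_j=64^{\,i_{j+1}},\qquad\rho_{j+1}=(1+769C_2i_0)\rho_j,$$
and let $J$ be the first index with $i_J=0$.

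> **Algorithm 2: Test and Flatten**
>
> **Input:** $\{(x_i,z_i)\}_{i=1}^n$ and $\sigma$.
> 1. Let $\pi$ be uniform on $V$.
> 2. For $j=0,\dots,J-1$:
>    - Multiply $\pi(v)$ by $\exp(-4\kappa_{i_j}S_{m_j,\rho_j}(v))$ and normalize.
>    - For $i=i_j,i_j-1,\dots,i_{j+1}+1$, set $\pi\leftarrow\mathrm{Flat}_{\kappa_i,\,C_2\rho_j}(\pi)$.
> 3. Return one sample from $\pi$.

We run the algorithm with
$$n\ge C\rho_0^{-8}\Big(s\sigma^2+\frac{s^2+(s\sigma)^{4/3}}{\epsilon}\Big)\log d.\tag{2}$$

**Theorem 3.** Under (2), Algorithm 2 is $\epsilon$-DP.

**Theorem 4.** Under (2), Algorithm 2 solves the local problem with centered noise. Consequently, with $\Lambda=\exp(C(\log\log s)^2)$,
$$n_{\rm cen}(\alpha,\epsilon,0)\le\Lambda\Big(\frac s\alpha+\frac{s^2}\epsilon+\frac{s^{4/3}}{\alpha^{2/3}\epsilon}\Big)\log d.$$

### 5.2 Lower Bound

All three terms are necessary, including in the $(\epsilon,\delta)$-DP model.

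**Theorem 5.** For $\alpha\le c$ and $0\le\delta\le\epsilon/4$,
$$n_{\rm cen}(\alpha,\epsilon,\delta)\ge c\,\frac{s\log d}{\alpha}+c\Big(\frac{s^2}\epsilon+\frac{s^{4/3}}{\alpha^{2/3}\epsilon}\Big)\min\Big\{\log d,\log\frac\epsilon\delta\Big\}.$$
The term in $s^2/\epsilon$ is necessary even when $\iota=0$.

Solving Theorems 4 and 5 for $\alpha$ gives the transition.

**Corollary 1.** Consider centered noise in the $\epsilon$-DP model. If $n\epsilon\le cs^2\log d$, the minimax excess risk at confidence $0.99$ is at least $c$. If $n\epsilon\ge3\Lambda s^2\log d$, it is at most $1/s$ and is within a factor $C\Lambda^{3/2}$ of
$$\frac{s\log d}n+s^2\Big(\frac{\log d}{n\epsilon}\Big)^{3/2}.$$

**Remark 2.** No bound of the form $\tilde O(\frac{s^a}{n\epsilon})$ with $a<2$ can hold for all $n$. In this sense the conjecture of [1] is true. Past the threshold, however, the risk is at most $\frac{s^{1+o(1)}\log d}{n\epsilon}$. This improves their stated bound by almost a factor $s$, needs no warm start, and holds with $\delta=0$.

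## 6 Conclusion

We determined the polynomial dependence on $s$, $\alpha$ and $\epsilon$ of private sparse regression under coordinate-wise fourth moments. With uncorrelated noise, pure and approximate DP differ by a factor $\tilde\Theta(\sqrt s)$. With centered noise they nearly agree, and accuracy $1/s$ costs almost no more than constant accuracy.

Three questions remain. First, we do not know whether the factor $\Lambda$ can be removed. Second, our $(\epsilon,\delta)$-DP bounds leave logarithmic gaps. Third, Algorithm 2 takes exponential time. For centered noise, Theorem 1 achieves $\tilde O(\frac{s^{5/2}}\epsilon+\frac{s^{3/2}}{\alpha\epsilon})$ in polynomial time under $(\epsilon,\delta)$-DP, and it is open whether (1) can be attained efficiently.

## References

[1] L. Hu, S. Ni, H. Xiao, D. Wang. High dimensional differentially private stochastic optimization with heavy-tailed data. arXiv:2107.11136.

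[2] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy. arXiv:1902.04495.

[3] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. arXiv:2302.01855.

[4] X. Tian et al. Differentially private sparse linear regression with heavy-tailed responses. arXiv:2506.06861.

[5] J. Chang, L. Yang, M. Zha, W.-X. Zhou. Adapting to noise tails in private linear regression. arXiv:2603.07505.

[6] X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. arXiv:2111.06578.

[7] A. Bakshi, A. Prasad. Robust linear regression: optimal rates in polynomial time. STOC, 2021.

[8] F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.

[9] J. Fan, W. Wang, Z. Zhu. A shrinkage principle for heavy-tailed data. arXiv:1603.08315.

[10] T. Sasai. Robust and sparse estimation of linear regression coefficients with heavy-tailed noises and covariates. arXiv:2206.07594.

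[11] C.-H. Liu, G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

[12] K. Talwar, A. Thakurta, L. Zhang. Nearly-optimal private LASSO. NeurIPS, 2015.

[13] R. F. Barber, J. C. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.

[14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[15] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. arXiv:1704.03024.

[16] G. Kamath, X. Liu, H. Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. arXiv:2106.01336.

[17] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[18] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[19] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. Annals of Statistics, 2011.

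[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] T. Leinster, C. Cobbold. Measuring diversity: the importance of species similarity. Ecology, 2012.

[22] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.

## Appendix A: Omitted Proofs

### A.1 Proofs of the Upper Bounds

**Proof of Lemma 2.** We first check that $\|\iota\|_{L^4}\le\nu$. In general, $\|\langle x,w^*\rangle\|_{L^4}\le M^{1/4}\|w^*\|_1\le M^{1/4}\sqrt s$. For centered noise, $\langle x,w^*\rangle=\mathbb E[y\mid x]$, so Jensen's inequality bounds this norm by $M^{1/4}$. Adding $\|y\|_{L^4}\le M^{1/4}$ gives the claim.

Start from $w^0=0$. Suppose that $w^t$ is $s$-sparse and $\|w^t-w^*\|_2\le2^{-t}$. On fresh records, $z=2^t(y-\langle x,w^t\rangle)$ defines a local problem with $u^*=2^t(w^*-w^t)$ and $\sigma=2^t\nu$.

Run the solver on $C(T-t+\log\frac1\zeta)$ fresh batches. By Hoeffding's inequality, more than half of the outputs are within $\frac1{12}$ of $u^*$, except with probability $\zeta2^{t-T}$. Choose an output $\hat u$ that is within $\frac16$ of more than half of the outputs, taking $\hat u=0$ if there is none. On the good event such an output exists and satisfies $\|\hat u-u^*\|_2\le\frac14$.

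Let $w^{t+1}$ be the nearest $s$-sparse vector to $w^t+2^{-t}\hat u$. This projection at most doubles the distance to $w^*$, so $\|w^{t+1}-w^*\|_2\le2^{-t-1}$. With probability $1-\zeta$, the excess risk of $w^T$ is therefore at most $\gamma4^{-T}\le\alpha$. Each record enters only one call to the solver, so the whole procedure is $(\epsilon,\delta)$-DP. ∎

We will evaluate the sum in Lemma 2 using
$$\sum_{t<T}(2^t\nu)^a(T-t)\le C\Big(\frac{\nu^2}\alpha\Big)^{a/2}\ \ \text{for }a\in\{\tfrac43,2\},\qquad s^2T^2\le C\Big(s^2\log^2s+\frac{s^{4/3}}{\alpha^{2/3}}\Big).\tag{3}$$
The second inequality follows from $\log\frac1\alpha\le\log s+3(s\alpha)^{-1/3}$.

**Proof of Theorem 1.** Every iterate satisfies $\|u\|_1\le\sqrt{2s}\le b$. Hence $\hat\Sigma u-\hat h$ has $\ell_\infty$-sensitivity at most $4bK^2/n$, and privacy follows from Lemma 1.

If $X$ and $Y$ have fourth moments at most $M$, then
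$$|\mathbb EXY-\mathbb E\psi_K(X)\psi_K(Y)|\le\mathbb E\big[|XY|\mathbf 1\{\max(|X|,|Y|)>K\}\big]\le\sqrt2M/K^2.$$
The truncated product is bounded by $K^2$ and has variance at most $M$. By Bernstein's inequality and a union bound, with probability $0.9$ all entries of $\hat\Sigma-\Sigma$ and of $(\hat h-\mathbb E[xz])/b$ have magnitude at most
$$C\Big(K^{-2}+\sqrt{\frac{\log d}n}+\frac{K^2\log d}n\Big)\le C\sqrt{\frac{\log d}{n\epsilon_0}}.$$

Let $G(u)=\frac12(u-u^*)^T\Sigma(u-u^*)$, so that $\nabla G(u)=\Sigma u-\mathbb E[xz]$. Combining the last display with Lemma 1, with probability $0.8$ every selected vertex minimizes $\langle\cdot,\nabla G(u)\rangle$ over the $\ell_1$-ball up to an error
$$\chi=C\sqrt s\,b\sqrt{\log d/(n\epsilon_0)}.$$
The ball contains $u^*$ and has squared Euclidean diameter $8s$. So each update $u\mapsto u^+$ satisfies $G(u^+)\le(1-\eta)G(u)+\eta\chi+4\gamma s\eta^2$, and the output satisfies
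$$G(\hat u)\le\gamma e^{-\eta T_0}+\chi+4\gamma s\eta.$$
With $\eta=c/s$, $T_0=\lceil Cs\rceil$ and $n\ge Csb^2\log d/\epsilon_0$, this is at most $\mu/288$. Hence $\|\hat u-u^*\|_2\le\frac1{12}$.

Now apply Lemma 2 and (3). For uncorrelated noise, use $\sigma^2\ge\nu^2\ge s$. For centered noise, use $s^{4/3}\alpha^{-2/3}\le s^2+s/\alpha$. ∎

In the rest of this subsection we use the notation of Section 5.1. Since $\|x_j-\tilde x_j\|_{L^2}\le\sqrt M/K$,
$$\|\langle x,u\rangle-\tilde f_u\|_{L^2}\le\rho_0\qquad\text{whenever }\|u\|_1\le4\sqrt s.\tag{4}$$
This covers all elements of $U$ and their differences. We need two auxiliary lemmas.

**Lemma 5 (Maurey's method in $L^4$).** Take any probability measure, possibly an empirical one, under which $\max_j\|\tilde x_j\|_{L^4}\le Q$. For each integer $m\ge1$, the set $U$ can be partitioned into at most $(2d+1)^{m-1}$ classes such that $\|\tilde f_{v-v'}\|_{L^4}\le CQ\sqrt{s/m}$ within each class.

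*Proof.* For $m=1$ this is the triangle inequality. Otherwise let $l=m-1$. Write $v\in U$ as $\mathbb EY$, where $Y$ takes values in $\{0\}\cup\{\pm\sqrt{2s}\,e_j\}_{j\le d}$. Let $\bar Y$ be the average of $l$ independent copies of $Y$. For each fixed $x$,
$$\mathbb E_Y(\tilde f_{\bar Y}-\tilde f_v)^4\le3l^{-2}\,\mathbb E_Y(\tilde f_Y-\tilde f_v)^4\le48l^{-2}\,\mathbb E_Y\tilde f_Y^4.$$
Integrating over $x$ shows that some realization has $\|\tilde f_{\bar Y}-\tilde f_v\|_{L^4}^4\le192s^2Q^4/l^2$. Group the vectors $v$ according to this realization. ∎

**Lemma 6.** If $n\ge K^4\log d$, then for any $\lambda,\tau>0$,
$$\mathbb E\max_{v,v'\in V}|(P_n-P)F_{v,v'}|\le C\log(s/\rho_0)\sqrt{s(s+\sigma^2)\log d/n}.$$

*Proof.* Let $Q=\max_j\|\tilde x_j\|_{L^4(P_n)}$, $B=\sqrt{2s}\,Q$ and $W=\|z\|_{L^4(P_n)}+B$. Any random variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Apply this to $\tilde x_j^4/K^4$ and bound the maximum over $j$ by a sum of exponentials. This gives $\mathbb EQ^4\le2M+K^4\log d/n\le C$. Since also $\|z\|_{L^4}\le\sigma+C\sqrt s$, we get $\mathbb E[BW]\le C\sqrt{s(s+\sigma^2)}$.

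Condition on the sample. Let $F,\bar F$ correspond to the pairs $(v,v')$ and $(\bar v,\bar v')$. Write $g=\psi_\lambda(\tilde f_{v'-v})$ and $\bar g=\psi_\lambda(\tilde f_{\bar v'-\bar v})$. The truncations are 1-Lipschitz and vanish at zero, so
$$|F-\bar F|\le|g-\bar g|\Big(|z-\tilde f_v|+\frac{|g|+|\bar g|}4\Big)+|\bar g|\,|\tilde f_{v-\bar v}|.$$
In $L^4(P_n)$, the functions $g,\bar g$ have norm at most $2B$, and $z-\tilde f_v$ has norm at most $W$. By Hölder's inequality, $\|F\|_{L^2(P_n)}\le3BW$.

Apply Lemma 5 to $P_n$. If $v,\bar v$ share a class and $v',\bar v'$ share a class, the last display gives $\|F-\bar F\|_{L^2(P_n)}\le CBW/\sqrt m$. So for $0<t\le3$, the $L^2(P_n)$ covering number $N(t)$ of the family at radius $tBW$ satisfies
$$\log2N(t)\le C\min\{\log|V|,\,t^{-2}\log d\}.$$
Dudley's inequality [20] bounds the conditional Rademacher average by
$$\frac{CBW}{\sqrt n}\int_0^3\sqrt{\log2N(t)}\,dt\le CBW\sqrt{\frac{\log d}n}\,\log\Big(2+\frac{\log|V|}{\log d}\Big).$$
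The last logarithm is at most $C\log(s/\rho_0)$. Symmetrization and the bound on $\mathbb E[BW]$ finish the proof. ∎

**Proof of Lemma 3.** We have $|F_{v,v'}|\le2\lambda\tau$, so the sensitivity is at most $4\lambda\tau/(n\rho_0^2)$. The stated bound follows from
$$\lambda\tau=2\rho_0^{-2}\max\{(s/m)^2,(s\sigma/m)^{4/3}\}.$$

Let $g,h$ be functions of $x$ bounded in magnitude by $\lambda\le\tau/2$. Since $\mathbb E[\xi\mid x]=0$,
$$\big|\mathbb E[g\,\psi_\tau(\xi+h)]-\mathbb E[gh]\big|\le\lambda\,\mathbb E\big[|\xi|\mathbf 1\{|\xi|>\tau/2\}\big]\le\frac{8\lambda\sigma^4}{\tau^3}\le\rho_0^2.\tag{5}$$

(a) Write $z-\tilde f_v=\xi+\phi$, where $\phi=\langle x,u^*\rangle-\tilde f_v$. By (4), $\|\phi\|_{L^2}\le(1+\sqrt\gamma)\rho$. Fix $v'$ and let $g=\psi_\lambda(\tilde f_{v'-v})$. The Lipschitz property of $\psi_\tau$ and (5) with $h=0$ give
$$PF_{v,v'}\le\rho_0^2+\|g\|_{L^2}\|\phi\|_{L^2}-\tfrac14\|g\|_{L^2}^2\le\rho_0^2+\|\phi\|_{L^2}^2.$$
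On $\mathcal E_m$ it follows that $P_nF_{v,v'}\le C_1\rho^2$ for all $v'$.

(b) Choose $v^\circ\in V$ within $\rho_0$ of $u^*$, and let $\phi_0=\langle x,u^*\rangle-\tilde f_{v^\circ}$. Then $\|\phi_0\|_{L^2}\le(1+\sqrt\gamma)\rho_0$ and $z-\tilde f_v=\xi+\phi_0+\tilde f_{v^\circ-v}$.

Put $g_v=\psi_\lambda(\tilde f_{v^\circ-v})$. The difference $\tilde f_{v^\circ-v}-g_v$ is zero or has the sign of $g_v$, and $\psi_\tau$ is nondecreasing. Therefore
$$g_v\,\psi_\tau(z-\tilde f_v)\ge g_v\,\psi_\tau(\xi+\phi_0+g_v)\ge g_v\,\psi_\tau(\xi+g_v)-|g_v\phi_0|.$$
Using (5) with $g=h=g_v$,
$$PF_{v,v^\circ}\ge\tfrac34\|g_v\|_{L^2}^2-\|g_v\|_{L^2}\|\phi_0\|_{L^2}-\rho_0^2\ge\tfrac12\|g_v\|_{L^2}^2-C\rho_0^2.$$
Thus on $\mathcal E_m$, the condition $S_{m,\rho}(v)\le1$ implies $\|g_v\|_{L^2}\le C\rho$.

Now let $v,v'$ both have score at most one and lie in the same class of Lemma 5, applied to the population. Put $f=\tilde f_{v-v'}$. Pointwise, $\min\{|f|,\lambda\}\le|g_v|+|g_{v'}|$ and $f^2\le\min\{|f|,\lambda\}^2+f^4/\lambda^2$. Hence
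$$\|f\|_{L^2}^2\le C\rho^2+\frac{Cs^2}{m^2\lambda^2}\le C\rho^2.$$
By (4), $\sqrt\mu\,\|v-v'\|_2\le\|f\|_{L^2}+\rho_0$. This proves (b), with a constant $C_2$ that does not depend on $C_0$. ∎

**Proof of Lemma 4.** Let $\ell=\kappa/384\ge1$, and let $N\le e^\ell$ be the number of cells. The function $\operatorname{dist}$ is a metric in which each cell has diameter at most $\ell$. For $v\in A$, write $\pi[v]$ for the mass of the cell containing $v$. Let $Z=\sum_v\pi(v)/\Phi(v)$ and $\pi'=\pi/(Z\Phi)$.

Since $e^{-2\kappa}\le\Phi\le1$, we have $Z\ge1$ and $\pi'(V\setminus A)\le e^{-\kappa}\le e^{-3\kappa/64}$. This is the first requirement. For $v\in A$ we also have $\Phi(v)\ge e^{-\ell}\pi[v]$, so
$$Z\le Ne^\ell+e^{-\kappa}\le e^{3\ell}.\tag{6}$$

The points of $A$ within distance $r$ of $u^*$ have total mass at least $e^{-\kappa}/2$. So one of them, say $v_0$, has $\pi[v_0]\ge e^{-\kappa}/(2N)>e^{-2\kappa}$. Let $v_1$ maximize $\pi[v]e^{-\operatorname{dist}(v,v_0)}$ over $v\in A$. The maximum exceeds $e^{-2\kappa}$, which implies
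$$\|v_1-v_0\|_2<768\Delta\qquad\text{and}\qquad\pi[v_1]\ge\pi(V\setminus A).$$
For each $v\in A$, the triangle inequality and the choice of $v_1$ give
$$\pi[v]e^{-\operatorname{dist}(v,v_1)}\le\pi[v]e^{-\operatorname{dist}(v,v_0)}e^{\operatorname{dist}(v_1,v_0)}\le\pi[v_1].$$
Consequently,
$$\Phi(v_1)\le\sum_{v\in A}\pi(v)\frac{\pi[v_1]}{\pi[v]}+\pi(V\setminus A)\le(N+1)\pi[v_1]\le e^{2\ell}\pi[v_1].$$
It follows that $\Phi\le e^{3\ell}\pi[v_1]$ on the whole cell of $v_1$. By (6), this cell has $\pi'$-mass at least $e^{-6\ell}=e^{-\kappa/64}$. It lies within distance $r+769\Delta$ of $u^*$. ∎

**Choice of $C_0$.** Take $C_0\ge16$. Since $\log(1/\rho_0)\le C_0s$, we have $i_0\le C\log(C_0s)$ and $J\le C\log(2i_0)$. Hence, with $C$ independent of $C_0$,
$$\log(\rho_J/\rho_0)=J\log(1+769C_2i_0)\le C(\log\log s+\log\log C_0)^2.$$
As $\log\log s\ge1$, we can fix $C_0$ so large that, for all $s\ge16$,
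$$\rho_J\le\tfrac1{12},\qquad J\le\rho_0^{-1},\qquad\log(s/\rho_0)\le2\rho_0^{-1}.\tag{7}$$

**Proof of Theorem 3.** Run the algorithm on two neighboring datasets, and let $\pi,\bar\pi$ be the distributions held at the same step. Both have full support. Define
$$H=\max_v\log\frac{\pi(v)}{\bar\pi(v)}-\min_v\log\frac{\pi(v)}{\bar\pi(v)}.$$
Initially $H=0$, and normalization does not change $H$. Since both distributions have total mass one, $|\log(\pi/\bar\pi)|\le H$. It therefore suffices to show that $H\le\epsilon$ at the end.

If $a\le\pi/\bar\pi\le b$ everywhere, then also $a\le\Phi/\bar\Phi\le b$. So a flattening step at most doubles $H$. The test at level $j$ increases $H$ by at most $8\kappa_{i_j}$ times the sensitivity of its score, and it is followed by exactly $i_j$ flattening steps in total. By Lemma 3, the final value satisfies
$$H\le\frac{C(s^2+(s\sigma)^{4/3})\log d}{\rho_0^4\,n}\sum_{j<J}2^{i_j}\,64^{i_j}\,m_j^{-4/3}.$$
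Each summand equals $2^{7i_j-8i_{j+1}}\le2^7$. By (7) and (2), $H\le\epsilon$. ∎

**Proof of Theorem 4.** Condition (2) implies $n\ge K^4\log d$. By Lemma 6, Markov's inequality and (7), the probability that some $\mathcal E_{m_j}$ fails is at most
$$C\rho_0^{-4}\sqrt{s(s+\sigma^2)\log d/n}\le0.1.$$
Assume that all these events hold.

We claim that at the start of level $j$, the ball of radius $\rho_j$ around $u^*$ has mass at least $e^{-\kappa_{i_j}}$. For $j=0$ this holds because the ball contains a point of $V$.

Suppose it holds at level $j$, and let $A_j=\{v:S_{m_j,\rho_j}(v)\le1\}$. By Lemma 3(a), the test multiplies the mass of the ball by one. Its normalizing constant therefore lies in $[e^{-\kappa_{i_j}},1]$. Outside $A_j$ the multiplier is at most $e^{-4\kappa_{i_j}}$. So after the test, $\pi$ is $(\kappa_{i_j},\rho_j)$-good for $A_j$.

By Lemma 3(b), $A_j$ splits into cells of diameter at most $C_2\rho_j$. For every $i>i_{j+1}$, the logarithm of their number is at most $m_j\log(2d+1)\le\kappa_i/384$. Thus Lemma 4 applies to each flattening step of this level. There are at most $i_0$ such steps, so afterwards $\pi$ is $(\kappa_{i_{j+1}},\rho_{j+1})$-good for $A_j$. This proves the claim.

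At the last level $m_{J-1}=1$, so $A_{J-1}$ is a single cell. It contains a point within $\rho_0$ of $u^*$, and its final mass is at least $1-e^{-3\kappa_0}\ge0.99$. With overall probability more than $\frac34$, the output is therefore within $\rho_0+C_2\rho_{J-1}\le\rho_J\le\frac1{12}$ of $u^*$.

The bound on $n_{\rm cen}$ follows from Lemma 2 with $\nu=2M^{1/4}$, together with (2) and (3). ∎

### A.2 Proofs of the Lower Bounds

Let $k=\lfloor s/2\rfloor$ and $N_0=\lfloor d/k\rfloor-1\ge\sqrt d\ge16$. A greedy construction gives a code of length $k$ over $N_0$ symbols, with distance at least $k/4$ and at least $N_0^k/(2^kN_0^{k/4})\ge d^{k/4}$ words. Writing each symbol as an indicator vector yields a set $\Theta\subset\{0,1\}^{d-k}$ with
$$|\Theta|\ge d^{k/4},\qquad\|\theta\|_0=k,\qquad\|\theta-\theta'\|_2^2\ge k/2\quad\text{for }\theta\ne\theta'.\tag{8}$$
We also use the following form of the packing argument of [13].

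**Lemma 7.** Let $P_a=(1-p)P_0+pQ_a$ for $a=1,\dots,N$, and suppose that $X=\min\{N,\epsilon/\delta\}\ge4$. If an $(\epsilon,\delta)$-DP algorithm recovers each $a$ from $n$ samples of $P_a$ with probability $0.99$, then $n\ge\frac{\log X}{16p\epsilon}$.

*Proof.* Couple a sample from $P_a$ with a sample $D_0$ from $P_0$ so that they differ in at most $\mathrm{Bin}(n,p)$ records. This number exceeds $4np$ with probability at most $\frac14$. Group privacy then gives
$$0.74\le e^{4np\epsilon}\big(\Pr(\mathcal A(D_0)=a)+\delta/\epsilon\big).$$
Averaging over $a$ yields $e^{4np\epsilon}\ge0.37X\ge X^{1/4}$. ∎

**Proof of Theorem 2.** Let $h=20\sqrt{\alpha/\mu}$, which is at most $\frac1{40}$ for $\alpha\le c$. Define $p$ by $k\sqrt p/(1-p)=h$. Then $p\le h^2/k^2\le C\alpha/s^2$.

Let $v=(\mathbf 1_k,0)/\sqrt k$. Let $\omega\in\{0,\pm1\}^{d-k}$ be a random vector supported in a fixed set $I$ of $k$ coordinates, and put $a=(\mathbf 1_k,\omega)$. A record is generated as follows.

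- With probability $1-p$, draw $x\sim\mathcal N(0,I_d)$ and set $y=\langle x,v\rangle/2$.
- With probability $p$, set $x=\pm p^{-1/4}a$ with a uniform sign, and set $y=0$.

All fourth moments are at most $4$. Put $R=\frac hk\mathbb Eaa^T$, so that $0\preceq R\preceq2hI_d$. Then
$$\Sigma=(1-p)(I_d+R),\qquad w^*:=\Sigma^{-1}\mathbb E[xy]=\tfrac12(I_d+R)^{-1}v.$$
This vector is supported on the first $k$ coordinates together with $I$. It has norm at most $\frac12$ and lies within $h$ of the known vector $v/2$. The definition of $w^*$ gives $\mathbb E[x\iota]=0$, and symmetry gives $\mathbb E\iota=0$. So Assumption 1 holds with uncorrelated noise.

We have $Rv=h\,\mathbb Ea/\sqrt k$ and $(I_d+R)^{-1}=I_d-R+R^2(I_d+R)^{-1}$. Hence
$$\big\|2w^*-v+h\,\mathbb Ea/\sqrt k\big\|_2\le4h^2.$$
Given an output $\hat w$, let $\hat\theta$ consist of the last $d-k$ coordinates of $-2\sqrt k\,\hat w/h$. If $\hat w$ has excess risk at most $\alpha$, then
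$$\|\hat\theta-\mathbb E\omega\|_2\le\sqrt k\Big(4h+\frac{2\sqrt{\alpha/\mu}}h\Big)\le\frac{\sqrt k}5.\tag{9}$$

*The $\epsilon$-DP model.* Let $\omega$ be a fixed element of $\Theta$. By (8) and (9), the output identifies it. Lemma 7 gives $n\ge\frac{k\log d}{64p\epsilon}\ge\frac{cs^3\log d}{\alpha\epsilon}$.

*The $(\epsilon,\delta)$-DP model.* Fix $I$ and draw $\theta$ uniformly from $[-1,1]^I$. Let $\omega$ have independent $\pm1$ entries on $I$ with mean $\theta$. Restrict $\hat\theta$ to $I$ and project it onto $[-1,1]^I$. By (9), $\mathbb E\|\hat\theta-\theta\|_2^2\le\frac k{25}+\frac{4k}{100}$. Since $\mathbb E\|\theta\|_2^2=k/3$, this gives $2\mathbb E\langle\hat\theta,\theta\rangle\ge k/4$.

Let $B_i$ indicate that record $i$ is of the second type. Differentiating the likelihood gives
$$(1-\theta_j^2)\frac{\partial}{\partial\theta_j}\mathbb E_\theta\hat\theta_j=\mathbb E_\theta\Big[\hat\theta_j\sum_iB_i(\omega_{i,j}-\theta_j)\Big].$$
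Integrate by parts in $\theta_j$ and sum over $j$. With $Z_i=\langle\hat\theta,\omega_i-\theta\rangle$, we obtain
$$\frac k4\le2\mathbb E\langle\hat\theta,\theta\rangle=p\sum_{i=1}^n\mathbb E[Z_i\mid B_i=1].\tag{10}$$

Condition on $\theta$ and on $B_i=1$. Let $\hat\theta'$ be the output when record $i$ is replaced by $(0,0)$, and let $Z_i'=\langle\hat\theta',\omega_i-\theta\rangle$. Since $\hat\theta'$ is independent of $\omega_i$, we have $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt k$.

Both $Z_i$ and $Z_i'$ lie in $[-2k,2k]$. Integrating the DP inequality over their positive and negative tails gives
$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\epsilon-1)\mathbb E|Z_i'|+4k\delta\le6\epsilon\sqrt k.$$
By (10), $n\ge\frac{\sqrt k}{24p\epsilon}\ge\frac{cs^{5/2}}{\alpha\epsilon}$. ∎

**Proof of Theorem 5.** It suffices to prove each of the three terms separately. Let $u_0,\dots,u_{N_0}$ be the normalized indicator vectors of disjoint blocks of $k$ coordinates. Let $\omega_1,\dots,\omega_{N_0}$ be independent uniform signs, drawn afresh for each record. Put
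$$q=k^{-2},\qquad\Pi=\sum_{b\ge1}u_bu_b^T,\qquad r=\sum_{b\ge1}\omega_bu_b,\qquad G\sim\mathcal N(0,I_d-\Pi).$$
The first two families below are indexed by $a\in\{1,\dots,N_0\}$. Let $L=\log\min\{N_0,\epsilon/\delta\}$, which is at least $\frac12\min\{\log d,\log\frac\epsilon\delta\}$.

*The term $s^2/\epsilon$.* Let $w^*=(u_0+u_a)/4$ and $y=\langle x,w^*\rangle$, where
$$x=\begin{cases}G&\text{with probability }1-q,\\ k(r-\omega_au_0)&\text{with probability }q.\end{cases}$$
In the first case $y=\langle G,u_0\rangle/4$, so the law of the record does not depend on $a$. In the second case $y=0$ and $|x_j|\le\sqrt k$. All fourth moments are therefore at most $4$.

On the span of $u_0$ and $u_a$, the matrix $\Sigma$ acts as
$$\begin{pmatrix}2-q&-1\\-1&1\end{pmatrix},$$
whose eigenvalues lie in $[\frac14,3]$. The other eigenvalues of $\Sigma$ are $1$ and $1-q$. Thus Assumption 1 holds with $\iota=0$. Distinct parameters are at distance $\sqrt2/4$, so excess risk $\alpha\le c$ identifies $a$. Lemma 7 gives $n\ge k^2L/(16\epsilon)$.

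*The term $s^{4/3}/(\alpha^{2/3}\epsilon)$.* Define $p$ by $kp^{3/4}=2\sqrt{\alpha/\mu}$. It suffices to show that $n\ge L/(16p\epsilon)$. If $p>q$, this follows from the previous bound.

Otherwise, let $x=G$ with probability $1-q$ and $x=kr$ with probability $q$. When $x=kr$, set $y=p^{-1/4}\omega_a$ with probability $p/q$. In all other cases set $y=0$. Then $\mathbb Ey^4=1$, $\mathbb Ex_j^4\le4$, $\Sigma=(1-q)(I_d-\Pi)+\Pi$, and
$$\mathbb E[y\mid x]=\langle x,w^*\rangle\qquad\text{for }w^*=kp^{3/4}u_a.$$
So Assumption 1 holds with centered noise. Distinct parameters are more than $2\sqrt{\alpha/\mu}$ apart, so the output identifies $a$. The event $\{y\ne0\}$ has probability $p$, and the law of the record outside this event does not depend on $a$. Lemma 7 gives the claim.

*The term $s\log d/\alpha$.* This is the classical non-private bound. Take independent $x\sim\mathcal N(0,I_d)$ and $\iota\sim\mathcal N(0,\frac12)$, and let $w^*=3\sqrt{\alpha/k}\,(0,\theta)$ for $\theta\in\Theta$. By (8), distinct parameters are more than $2\sqrt\alpha$ apart, so the output identifies $\theta$. The Kullback–Leibler divergence between the laws of a single record is at most $18\alpha$. Fano's inequality gives $18n\alpha+\log2\ge0.99\log|\Theta|$, and hence $n\ge cs\log d/\alpha$. ∎
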